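# A Short Proof of Student Specialization in Rectified Networks With Finite Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU or Leaky ReLU student network is trained on labels from a fixed teacher. Tian (2020) showed that, for two-layer networks, a small gradient at every point of a polynomial-size augmented dataset forces each observed teacher node to be $\epsilon$-aligned with a student node. We prove this theorem in four short steps, with no auxiliary lemma and no case analysis. The pigeonhole principle selects the student node, one counting inequality bounds its angle, and a single sample bounds its bias. The proof also lowers the size of the augmented dataset from $\mathcal O(K^{5/2}d^{3}\epsilon^{-1})$ to $\mathcal O(K^{5/2}d^{5/2}\epsilon^{-1})$, where $d$ is the input dimension and $K$ counts the hidden nodes of both networks. It covers teacher-aware augmentation at the same time. For deeper networks, we show that the published statement needs a correction, and the same four steps prove the corrected version.

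## 1 Introduction

It is hard to say what a trained network has learned when nothing is known about its labels. The *teacher-student* setting (Gardner & Derrida, 1989) makes the question precise: the labels come from another network, so the two sets of hidden nodes can be compared. In experiments, student nodes often line up with teacher nodes. This is called *specialization* (Saad & Solla, 1996; Goldt et al., 2019).

Tian (2020) proved specialization for finite width, dimension and sample size, without a parametric model of the input. The center of that proof is an escape lemma (Lemma 6 there). It says that if no node is aligned with a teacher node, then some sample is near that teacher's boundary and far from all other boundaries. A node can fail to be aligned through its angle or through its bias. The lemma therefore has two cases, whose thresholds are tuned to fit one union bound. Another lemma examines activation signs to find a large gradient near the escaping sample.

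In this paper, we find the aligned node directly. Augmentation places a short segment through every sample near the teacher's boundary. If the gradient is small, each segment must also meet another boundary. **One boundary then meets more than a $1/K$ fraction of the segments, and that boundary is the aligned one.**

This has three advantages. **(1)** Only one node is examined, and its angle bound feeds directly into its bias bound. The escape lemma, its cases and its thresholds are not needed. **(2)** One triangle inequality replaces the analysis of signs, for ReLU and Leaky ReLU together. **(3)** The sample bound improves by a factor $\sqrt d$.

## 2 Related Works

**Student specialization.** The closest work is Tian (2020), which contains the only earlier proof of the finite-sample theorem that we know. We take from it the setting, the three-point second difference, and the use of a band count for the angle and a tail count for the bias. Our contribution is the shorter route from these ingredients to the theorem. No result of that paper is assumed. Yang et al. (2021) extend specialization to low-rank inputs, with a gradient condition on an infinite data region. Zhou et al. (2021) derive it from small population loss, for Gaussian inputs and nonnegative output weights.

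**Identifying boundaries.** Locating kinks along lines is a standard way to recover a network from queries (Rolnick & Kording, 2020; Chen et al., 2021). Xia & Xu (2025) identify a shallow network from exact values at specially designed points, and apply the pigeonhole principle to intersections of lines with hyperplanes. Our selection step is an approximate analogue of that use of pigeonhole.

**Symmetries.** The identity $\sigma(a)-\sigma(-a)=a$ lets a ReLU network reverse the orientation of a node (Petzka et al., 2020). Deep networks have further redundancies (see Grillo & Montúfar, 2026). Both affect how specialization must be stated.

## 3 Mathematical Framework

**Notation.** The teacher $f^*$ and the student $f$ map $\mathbb R^d$ to $\mathbb R^C$. Both have $L$ layers, and the top layer is affine. Their lowest layers have $m_1$ and $n_1$ nodes, and $K=m_1+n_1$. The activation is

$$\sigma(a)=\tfrac{1+\lambda}{2}\,a+\tfrac{1-\lambda}{2}\,|a|,\qquad 0\le\lambda<1, \tag{1}$$

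so $\lambda=0$ gives ReLU. The *gate* of a node is $1$ when its pre-activation is positive and $\lambda$ otherwise. Its *boundary* is the set of inputs at which the gate is not locally constant.

We treat a weight $w=[\tilde w,b]$ as the affine function $w(x)=\tilde w\cdot x+b$, and call it *regular* if $\|\tilde w\|=1$. The boundary of a lowest-layer node is empty or a hyperplane. We describe each hyperplane by a regular weight, which is unique up to sign. The teacher's lowest-layer weights $w_j^*$ are normalized to be regular. For a teacher node $j$ and a student node $k$ in the lowest layer, put

$$I_j(t)=\{x:|w_j^*(x)|\le t\},\qquad E_k=\{x:w_k(x)>0\}.$$

**Gradient.** For the loss $\frac12\|f^*-f\|^2$, the chain rule gives the gradient backpropagated to node $k$:

$$g_k(x)=z_k(x)\;v_k\cdot\big(f^*(x)-f(x)\big). \tag{2}$$

Here $z_k$ is the gate of $k$, and $v_k\in\mathbb R^C$ is the coefficient of its activation in the output when all higher gates are frozen. Define $v_j^*$ in the same way and set $\alpha_{kj}=v_k\cdot v_j^*$. For $L=2$, these vectors are the fan-out weights and do not depend on $x$.

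**Definition 1 ($\epsilon$-aligned).** Two hyperplanes, or nodes with these boundaries, are *$\epsilon$-aligned* if they have regular weights $[\tilde w,b]$ and $[\tilde w',b']$ whose angle $\theta=\angle(\tilde w,\tilde w')$ is at most $\pi/2$, with $\sin\theta\le\epsilon$ and $|b-b'|\le\epsilon$.

The original proof also changes signs to make the angle acute. This freedom is necessary (Appendix B.1).

## 4 Simple Example: Zero Gradient on an Open Set

Let $L=2$ and $\alpha_{kj}\ne0$. Suppose $g_k$ vanishes on an open set $U\subseteq E_k$ that meets the boundary $H$ of teacher node $j$. Near a point of $H\cap U$ that lies on no other boundary, Eqn. 2 reads

$$g_k=\alpha_{kj}\,\sigma(w_j^*)+\text{an affine function}.$$

This function has a kink, so it cannot vanish identically. Hence the other boundaries cover $H\cap U$. One of them covers a part of positive area and therefore equals $H$. If the teacher boundaries are distinct, it belongs to a student. This is Theorem 1 of Tian (2020).

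The finite-sample proof follows the same order. Short segments replace neighborhoods, and sample counts replace area.

## 5 Main Theorems

Let $D\subset\mathbb R^d$ be a dataset of $N$ samples, and let $\epsilon_0,\tau>0$.

**Assumption 1.** (a) No two lowest-layer teacher nodes are $\epsilon_0$-aligned. (b) Each such node $j$ has $|D\cap I_j(t)|\ge\tau tN$ for $0<t<\epsilon_0$.

Fix a teacher node $j$ and a student node $k$. The sets $S_t=D\cap I_j(t)\cap E_k$, for $0<t<\epsilon_0$, are the *observed slices*.

**Definition 2 (Dataset constants).** Let $\eta,\mu\ge1$ be numbers such that every observed slice $S$ satisfies, for all $s>0$,

$$\#\{x\in S:|p(x)|\le s\}\le\eta s|S|+d+1\quad\text{for all regular }p\text{ with }\tilde p\perp\tilde w_j^*, \tag{3}$$

$$\#\{x\in S:|u\cdot x|>s\}\le\mu|S|/s^2\quad\text{for all unit vectors }u. \tag{4}$$

These are the inequalities that Tian's proof applies to the observed slice. Such numbers exist for every dataset admitted there: if $D$ itself satisfies the inequalities, then multiplying its constants by $N$ gives constants for all its subsets.

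**Definition 3 (Augmentation).** Fix any $c\ge16\eta\sqrt\mu$. For an accuracy $\epsilon$, let $\delta=2\epsilon/(cK^{3/2})$. With $e_1,\dots,e_d$ the standard basis, the teacher-agnostic and teacher-aware augmentations are

$$\mathrm{aug}(D)=D\cup\{x\pm\delta e_i:\ x\in D,\ 1\le i\le d\},$$

$$\mathrm{aug}^*(D)=D\cup\{x\pm\delta\tilde w_i^*:\ x\in D\cap I_i(\epsilon),\ 1\le i\le m_1\}.$$

### 5.1 Two Layer Case

**Theorem 1 (Specialization from polynomially many samples).** Let $L=2$, $0<\epsilon\le\epsilon_0$, $0<\kappa\le1$ and $\alpha_{kj}\neq0$, and let Assumption 1 hold. Put

$$r=\frac{\epsilon}{cK^{3/2}\sqrt d}$$

and suppose $N\ge 2K(d+1)/(\kappa\tau r)$. Assume:

- **(i)** Observation: $|S_t|\ge\kappa\,|D\cap I_j(t)|$ for $0<t<\epsilon_0$.
- **(ii)** Small gradient: $|g_k(x)|\le\frac15(1-\lambda)|\alpha_{kj}|\,r$ for all $x\in\mathrm{aug}(D)$.

Then some student node is $\epsilon$-aligned with $j$.

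**Theorem 2 (Teacher-aware augmentation).** Theorem 1 also holds with $r=\epsilon/(cK^{3/2})$ and with $\mathrm{aug}^*(D)$ in place of $\mathrm{aug}(D)$.

Both theorems are proved in Appendix A.1. They are Theorems 3 and 4 of Tian (2020), in the precise form given as Theorems 6 and 7 of that paper's appendix. The augmentations and gradient thresholds are the same, and we use only one coordinate of the gradient. Up to absolute constants and the common factor $c/(\kappa\tau\epsilon)$, the required sizes of $D$ are:

| Augmentation | Tian (2020) | This paper |
|---|---|---|
| Teacher-agnostic | $K^{5/2}d^{2}$ | $K^{5/2}d^{3/2}$ |
| Teacher-aware | $K^{5/2}d$ | $K^{5/2}d$ |

**Remark.** Our statements spell out three conventions of the original proof.

- The constant $c$ comes from the slice. Tian takes $c=\Theta(\eta\mu)$, which Definition 3 allows. That paper introduces the constants for the whole band $D\cap I_j(t)$ but applies them to its observed part. With whole-band constants alone, the statement fails (Appendix B.2).
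- The gradient threshold contains $c$, as it does in that paper's appendix. Its main text suppresses this factor, which cannot be dropped (Appendix B.2).
- The condition $\alpha_{kj}\ne0$ is implicit there, and is needed because a teacher node with zero fan-out leaves no trace. The factor $1-\lambda$ is noted there after Lemma 7.

### 5.2 Multi-layer Case

For $L>2$, pre-activations are piecewise affine, so each boundary lies in finitely many hyperplanes. List such hyperplanes for every hidden node of both networks, listing just the boundary itself for a lowest-layer node. Let $Q$ be the length of the list.

**Theorem 3 (Any depth).** Assume the hypotheses of Theorem 1 or 2 for networks of any depth, with two changes. Replace $K$ by $Q$ throughout. Replace $|\alpha_{kj}|$ by its minimum over the full-dimensional regions on which it is constant, and suppose this minimum is positive. Then a hyperplane listed for some node other than $j$ is $\epsilon$-aligned with $j$.

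In particular, if no hyperplane listed for a higher-layer node is $\epsilon$-aligned with $j$, then a lowest-layer student node is.

Theorem 5 of Tian (2020) asserts the last conclusion without the condition on higher layers. In that form it is false, because a student can build the teacher's kink in its second layer (Appendix B.3).

## 6 Discussions

**Why fewer samples suffice.** The escape lemma asks for $(\gamma+3)K(d+1)$ samples in the slice, where $\gamma=2\sqrt d$ is the ratio of two band widths. Our proof only needs a $1/K$ share of the slice to be at least twice the term $d+1$ in Eqn. 3. Thus $2K(d+1)$ samples are enough.

**Choosing $c$ before training.** Suppose the whole bands $D\cap I_j(t)$ satisfy Eqns. 3 and 4 with constants $\eta',\mu'\ge1$. By (i), the observed slices satisfy them with $\eta'/\kappa$ and $\mu'/\kappa$. So $c=16\eta'\sqrt{\mu'}\,\kappa^{-3/2}$ works for every student at once.

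**The role of each hypothesis.** The gradient condition, the band count and the tail count are each used once. The tail count is needed only for the bias. Assumption 1(b) and condition (i) are needed only at the width $t=r$.

## 7 Conclusion and Future Work

Finite-sample specialization follows from a second difference, the pigeonhole principle and two counting inequalities. This gives the two-layer theorems with no loss, saves a factor $\sqrt d$ in the teacher-agnostic sample bound, and yields a corrected theorem for deep networks. A natural next question is when training prevents a higher layer from taking over a lowest-layer boundary.

## Appendix A: Main Theorems

### A.1 Theorems 1 and 2

*Proof.* Write $w^*=[\tilde w^*,b^*]$ for $w_j^*$, $\alpha$ for $\alpha_{kj}$, and $S$ for $S_r$. Since $r<\epsilon\le\epsilon_0$, Assumption 1(b) and (i) give

$$|S|\ge\kappa\tau rN\ge2K(d+1).$$

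For Theorem 1, let $e=\delta e_i$, where $|\tilde w^*\cdot e_i|\ge1/\sqrt d$. For Theorem 2, let $e=\delta\tilde w^*$. Then $\|e\|=\delta$ and $|\tilde w^*\cdot e|\ge2r$. For every $x\in S$, condition (ii) applies at $x$ and $x\pm e$. Call the segment from $x-e$ to $x+e$ the *probe* at $x$.

**Step 1: Every probe meets the boundary of a node other than $j$.** Otherwise all other gates are constant on the probe, and $z_k=1$ there because $x\in E_k$. By Eqns. 1 and 2, on the probe

$$g_k=\tfrac12(1-\lambda)\,\alpha\,|w^*|+\text{an affine function}. \tag{5}$$

The triangle inequality gives $|w^*(x+e)|+|w^*(x-e)|\ge2|\tilde w^*\cdot e|\ge4r$, while $|w^*(x)|\le r$. A second difference removes the affine part, so

$$|g_k(x+e)+g_k(x-e)-2g_k(x)|\ge(1-\lambda)|\alpha|\,r .$$

By (ii), the left side is at most $4/5$ of this positive number, a contradiction.

**Step 2: Select the node.** There are fewer than $K$ other nodes. So one of their boundaries meets the probes at all points of a set $T\subseteq S$ with $|T|>|S|/K$. Let $w=[\tilde w,b]$ be its regular weight, signed so that $\theta=\angle(\tilde w,\tilde w^*)\le\pi/2$. On $T$ we have $|w|\le\delta$ and $|w^*|\le r\le\delta$.

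**Step 3: The angle.** The affine function $p=w-(\cos\theta)\,w^*$ satisfies $|p|\le2\delta$ on $T$. Its linear part is orthogonal to $\tilde w^*$ and has length $\sin\theta$. For $\theta>0$, Eqn. 3 applied to $p/\sin\theta$ gives

$$\frac{|S|}{K}<|T|\le\frac{2\eta\delta}{\sin\theta}\,|S|+d+1\le\frac{2\eta\delta}{\sin\theta}\,|S|+\frac{|S|}{2K}.$$

Hence $\sin\theta\le4\eta K\delta$, which also holds for $\theta=0$.

**Step 4: The bias.** Write $\tilde w-\tilde w^*=\rho u$ with $\rho\ge0$ and $\|u\|=1$. Since $\rho^2=2(1-\cos\theta)\le2\sin^2\theta$, we have $\rho\le6\eta K\delta$. By Eqn. 4, at most $|S|/K$ points of $S$ have $|u\cdot x|>\sqrt{\mu K}$. So some $x\in T$ has $|u\cdot x|\le\sqrt{\mu K}$, and at this point

$$|b-b^*|=|w(x)-w^*(x)-\rho\,u\cdot x|\le2\delta+6\eta\sqrt\mu\,K^{3/2}\delta .$$

The bounds of Steps 3 and 4 are both at most $8\eta\sqrt\mu K^{3/2}\delta=16\eta\sqrt\mu\,\epsilon/c\le\epsilon$. The selected node is therefore $\epsilon$-aligned with $j$. By Assumption 1(a), it is a student node. ∎

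### A.2 Theorem 3

*Proof.* Suppose a probe meets no boundary of a node other than $j$. Then all other gates are constant on a neighborhood of it, and so are $v_k$, $v_j^*$ and $\alpha_{kj}$. On that neighborhood, $f$ and $f^*-v_j^*\sigma(w_j^*)$ are affine. Thus Eqn. 5 holds with $|\alpha|$ at least the stated minimum, and Step 1 gives the same contradiction.

Every probe therefore meets one of the $Q-1$ hyperplanes listed for the other nodes. Steps 2–4, with $Q$ in place of $K$, show that one of these is $\epsilon$-aligned with $j$. Assumption 1(a) excludes the other lowest-layer teacher nodes. ∎

## Appendix B: Examples

These examples justify the form of the statements and are not used in the proofs. They all use ReLU and a scalar output.

### B.1 Orientation

Let $d=1$, with all inputs larger than $-3$. The teacher $\sigma(x-1)$ equals the student $\sigma(1-x)+\sigma(x+3)-4$, so the gradient vanishes. The node $\sigma(x+3)$ observes every sample and has $\alpha_{kj}=1$. The student biases are $1$ and $3$, while the teacher's is $-1$. For $\epsilon<2$, alignment holds only after a change of sign.

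Assumption 1(a) must also ignore orientation. The teacher $\sigma(x-1)-\sigma(1-x)$ equals the student $\frac12\sigma(x+3)+\frac12\sigma(x+3)-4$, which has no boundary near $1$.

### B.2 The constant $c$

Let $d=2$, $\epsilon=\epsilon_0=1/16$, and let $\kappa$ be a power of $1/2$. Take

$$f^*=\sigma(x_1),\qquad f=\sigma(x_1+x_2/15)+M\sigma(\kappa-x_2)-M\sigma(\kappa-x_2),$$

and let $k$ be the second student node. Then $K=4$ and $\alpha_{kj}=M$. No student node is $\epsilon$-aligned with the teacher, since the smallest sine is $1/\sqrt{226}>1/16$.

The samples are $(s_n,y_n)$ for $0\le n<N$. Here $y_n=0,\frac12,\frac14,\frac34,\dots$ is obtained by reflecting the binary digits of $n$ about the binary point. The numbers $0=s_0<s_1<\dots\le1/N$ are chosen so that no three samples are collinear.

Each band $D\cap I_j(t)$ consists of the first $m$ samples for some $m\ge1$. Their second coordinates are $1/(2m)$-separated, and $\lceil\kappa m\rceil$ of them are below $\kappa$. So (i) holds, Assumption 1 holds with $\tau=1$, and the whole bands satisfy Eqns. 3 and 4 with constants $4$ and $2$. These constants do not depend on $N$ or $\kappa$.

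Let $c\ge1$, so that $\delta=\epsilon/(4c)$. We have $|f^*-f|\le|x_2|/15$. On $\mathrm{aug}(D)$, the last two student nodes are active only where $-\delta\le x_2\le\kappa$. For large $M$, the gradient at every hidden student node is therefore at most $M\max(\kappa,\delta)/15$ in absolute value.

- If $\kappa\le\delta$, this is below the threshold $M\delta/(10\sqrt2)$ of (ii). So no $c\ge1$ determined by the whole-band constants alone makes the theorem true, however large $N$ is.
- If $\kappa=1/64$, it is at most $M\epsilon/60<M\epsilon/(5K^{3/2}\sqrt d)$ for every $c\ge1$. So $c$ cannot be omitted from the threshold.

### B.3 Higher layers

Let $d=1$ and $L=3$, with any number of equally spaced samples in $[0,1]$. The teacher is $f^*(x)=\sigma(\sigma(x)+1)$. The student has two lowest-layer nodes $h_1=h_2=\sigma(x+3)$ and output

$$f=\sigma(h_2-3)+\sigma(h_1-h_2+1).$$

Both networks compute $\sigma(x)+1$ on all of $\mathbb R$, so every gradient vanishes. Take $k$ to be $h_1$. It is active at all samples, and $v_k=v_j^*=1$ everywhere, so $\alpha_{kj}=1$ on every region. Yet both lowest-layer student boundaries are at $-3$, while the teacher's is at $0$. The aligned boundary given by Theorem 3 belongs to the second-layer node $\sigma(h_2-3)$.
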